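# How Many Landmarks Does Monocular 3D Pose Recovery Need? An Exact Count and the Price of Nonconvex Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary methods explain $p$ image landmarks as $Y=R\sum_{i=1}^D c_iB_i$, where the $B_i$ are 3D basis poses, $R$ is an unknown camera and $c\in\mathbb R_+^D$ is sparse. We ask how many landmarks are needed to recover every $k$-sparse pose from every viewpoint. For all $k\ge1$ and $D\ge2k+2$, the minimum over all dictionaries and all algorithms is exactly

$$
\begin{cases}k+3,& k\ge5\text{ and }k\equiv1,2\pmod 4,\\ k+4,&\text{otherwise.}\end{cases}
$$

The standard spectral-norm relaxation has $6D$ unknowns and ignores both the common camera and the sign of $c$. Nevertheless, on explicit dictionaries it succeeds with $k+5$ landmarks, and with the optimal $k+4$ when $4\mid k$. In contrast, for $k\ge 2$ the multi-stage optimizer with a fixed leaky capped $\ell_1$ regularizer needs $\Theta(k\log(D/k))$ landmarks even on its best dictionary, and never fewer than $2k+1$. The lower bound also holds for the capped $\ell_1$, logarithmic and Laplace penalties.

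## 1. Introduction

A single image loses one of the three coordinates of each landmark, so recovering a 3D pose requires a prior. Active shape models [3] restrict the pose to a low-dimensional subspace, and Ramakrishna et al. [4] replace the subspace by sparse combinations from a large dictionary. Fitting such a model together with a camera is a nonconvex problem.

Work on this fitting problem has followed two lines. The first seeks tractable relaxations. Zhou et al. [2] give each basis pose its own camera and minimize a sum of spectral norms. Yang and Carlone [6] use a sum-of-squares relaxation, which is tight in their experiments. The second line changes the penalty. Wangni et al. [1] apply the leaky capped $\ell_1$ norm regularizer (LCNR) to the relaxation of [2], optimize it by the multi-stage method of Zhang [5], and report gains in speed and accuracy.

These works leave open how many landmarks are needed. Zhou et al. observe a phase transition on random dictionaries and refer to the Gaussian theory of [7], which gives counts of order $k\log(D/k)$ for sparse models. Any restricted eigenvalue assumption on $k$ unconstrained blocks already forces $p>3k$. Basri and Moses [8] give algebraic tests for identifying the objects of a class under affine projection. Novotny et al. [9] count equations and unknowns for a known basis, which gives about $k/2$ landmarks but does not give uniqueness.

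In this work we determine the exact minimum (Theorem 2), and show that the convex relaxation comes within two landmarks of it for every dictionary size (Theorem 4). We then show that LCNR loses a factor that is unbounded in $D$ (Theorem 7). To our knowledge, none of these three counts was known.

Several ideas come from other problems. Topology and nonsingular bilinear maps govern minimal measurement numbers in phase retrieval [10, 11]. Our lower bound uses the van Kampen–Flores configuration space [18]. Moment curves determine nonnegative sparse vectors [12], and the $\ell_1$ norm is constant on nonnegative solutions when the total mass is measured [13]. Concave penalties are no worse than $\ell_1$ for uniform recovery of signed vectors [14]. The closest precedent for our separation is due to Wang, Xu and Tang [15], who showed that $\ell_1$ can beat nonconvex $\ell_p$ by a constant factor for Gaussian matrices and a fixed sign pattern. Our separation holds against every dictionary, and its last step is the packing argument of [16].

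## 2. Monocular 3D Pose Recovery

We remove translation by centering the landmarks, and write centered rows in an orthonormal basis. A pose is then a matrix in $\mathbb R^{3\times q}$, where

$$q=p-1.$$

The scale of the weak-perspective camera is absorbed into the coefficients. Cameras and coefficients range over

$$
\mathcal V=\{R\in\mathbb R^{2\times3}:RR^\top=I_2\},\qquad 
\Sigma_k=\{c\in\mathbb R_+^D:1\le\|c\|_0\le k\}.
$$

Each $R\in\mathcal V$ consists of the first two rows of a unique rotation, and $\ker R$ is its viewing direction. With $B(c)=\sum_ic_iB_i$, the image is $Y=RB(c)$.

**Definition.** A dictionary is *$k$-identifying* if $(R,c)\mapsto RB(c)$ is injective on $\mathcal V\times\Sigma_k$. Let $p_{\rm id}(k,D)$ be the least $p$ for which such a dictionary of size $D$ exists.

For an identifying dictionary $RB(c)\ne0$ on $\mathcal V\times\Sigma_k$, since otherwise $c$ and $2c$ would have the same image. Appending a zero column preserves the property, so impossibility for one value of $q$ implies it for all smaller values.

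We write $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The skew $3\times3$ matrices form $\mathfrak{so}(3)$, and $J=[\,I_3\mid0\,]$.

## 3. Convex Relaxation and Multi-Stage Optimization

The relaxation of [2] replaces each product $c_iR$ by a free matrix $M_i\in\mathbb R^{2\times3}$. As in [1], the target is $\bar M=(c_iR)_{i=1}^D$. For noiseless data and weights $\lambda_i\ge0$, consider

$$
\min_M\ \sum_i\lambda_i\|M_i\|_2\quad\text{subject to}\quad\sum_iM_iB_i=Y. \tag{1}
$$

Equal positive weights give the convex relaxation.

LCNR applies $h(s)=\alpha\min(s,\tau)+\beta\max(s,\tau)$ to each $\|M_i\|_2$, where $0\le\beta<\alpha$ and $\tau>0$. The case $\beta=0$ is the capped $\ell_1$ penalty. The first stage of the optimizer solves the convex relaxation. Given the solution $\hat M^l$ of stage $l$, the next stage solves (1) with

$$
\lambda_i=\alpha\ \text{ if }\|\hat M^l_i\|_2\le\tau,\qquad \lambda_i=\beta\ \text{ otherwise}. \tag{2}
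$$

**Definition.** Let $p_{\rm cvx}(k,D)$ be the least $p$ for which some dictionary makes $\bar M$ the unique solution of the convex relaxation for all $(R,c)\in\mathcal V\times\Sigma_k$. For fixed $\alpha,\beta,\tau$, let $p_{\rm lcnr}(k,D)$ be the least $p$ for which some dictionary admits, for each such $(R,c)$, a run of the multi-stage optimizer converging to $\bar M$.

The second definition favors LCNR, since it allows ties to be broken in the best possible way. Clearly $p_{\rm cvx}\ge p_{\rm id}$.

## 4. Theoretical Analysis

A nonzero deformation $X$ is invisible to some camera exactly when it has rank one. We call a subspace of $\mathbb R^{3\times r}$ *visible* if it contains no matrix of rank one. Parts (a) and (b) below are classical. Part (c) also makes room for the infinitesimal rotations and scalings of a shape.

**Lemma 1.** *The space $\mathbb R^{3\times r}$ has a visible subspace*

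*(a) of dimension $2r-2$, for every $r$;*

*(b) of dimension $2r$, if $4\mid r$;*

*(c) of dimension $2r-1$ containing $\mathbb RJ\oplus\mathfrak{so}(3)J$, if $r\ge7$ and $r\equiv0,3\pmod4$.*

**Proof.** Let $f:\mathbb R^3\times\mathbb R^r\to\mathbb R^m$ be bilinear and nonsingular, meaning that $f(n,y)\ne0$ when $n,y\ne0$. Define a linear map $\Phi$ by $\Phi(ny^\top)=f(n,y)$. Its kernel is visible and has dimension at least $3r-m$.

For (a), use multiplication of polynomials, with $m=r+2$. For (b), let the imaginary quaternions act on $\mathbb H^{r/4}$ by left multiplication, with $m=r$.

For (c), let $\mathrm{Sym}_0$ be the five-dimensional space of symmetric traceless $3\times 3$ matrices, and let $[n]$ be the matrix of $v\mapsto n\times v$. For $(v,A)\in\mathbb R^3\oplus\mathrm{Sym}_0=\mathbb R^8$, put

$$
f(n;v,A)=\Big(nv^\top+vn^\top-\tfrac23(n^\top v)I+[n]A-A[n],\ \ An\Big)\in\mathrm{Sym}_0\oplus\mathbb R^3 .
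$$

Suppose this vanishes and $|n|=1$. Then $An=0$. Applying the first component to $n$ gives $v+\frac13(n^\top v)n=0$, so $v=0$. Hence $A$ commutes with $[n]$. On the plane $n^\perp$, the map $[n]$ is a quarter turn and $A$ is symmetric and traceless, so they also anticommute. Thus $A=0$, and $f$ is nonsingular.

Take the direct sum with quaternion blocks to reach dimension $m=4\lceil r/4\rceil\le r+1$, and restrict the second argument to its first $r$ coordinates. For $X\in\mathbb R^{3\times3}$ we have $\Phi(XJ)=(X+X^\top-\frac23(\operatorname{tr}X)I,\,0)$. This vanishes on $\mathbb RI\oplus\mathfrak{so}(3)$, so $\ker\Phi$ contains the required subspace. ∎

### 4.1 The exact number of landmarks

**Theorem 2.** *Let $k\ge1$ and $D\ge2k+2$. Then $p_{\rm id}(k,D)=k+3$ if $k\ge5$ and $k\equiv1,2\pmod4$, and $p_{\rm id}(k,D)=k+4$ otherwise. Moreover, almost every dictionary with $p\ge k+4$ is $k$-identifying.*

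**Proof.** Steps 1 and 2 give the upper bounds, and Steps 3–5 give the lower bounds.

*Step 1: almost every dictionary works when $q\ge k+3$.*

Stack the basis poses into $\mathbf B\in\mathbb R^{3D\times q}$. Two distinct pairs with the same image give a nonzero $2\times3D$ matrix $H=(c_iR-c_i'R')_i$ with $H\mathbf B=0$. This equation depends only on the row space of $H$.

The tuples $(R,c,R',c')$ have $2k+6$ parameters. A common scaling and a common rotation of the image leave the row space unchanged. The two-dimensional row spaces therefore form a semialgebraic family of dimension at most $2k+4$. Each imposes $2q>2k+4$ independent linear conditions on $\mathbf B$.

If $H$ has rank one, then $e^\top H=0$ for a unit vector $e$. Taking norms in $c_ie^\top R=c_i'e^\top R'$ gives $c=c'$. The row space is then spanned by $c\otimes v$ for some $v\in\mathbb R^3$. These lines form a family of dimension at most $k+1$, and each imposes $q>k+1$ conditions.

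In both cases the bad dictionaries form a semialgebraic set of positive codimension.

*Step 2: a dictionary with $q=k+2$, when $k\ge5$ and $k\equiv1,2\pmod 4$.*

Lemma 1(c) gives a visible space $\mathfrak{so}(3)J\oplus L$ of dimension $2k+3$, where $L$ has a basis $J,E_1,\dots,E_{2k-1}$. By compactness there is $\gamma>0$ such that

$$
\|R(X+\Omega J)\|_F\ge\gamma(\|X\|_F+\|\Omega\|_F)\qquad(R\in\mathcal V,\ X\in L,\ \Omega\in\mathfrak{so}(3)). \tag{3}
$$

Choose distinct real numbers $\theta_1,\dots,\theta_D$ and put $B_i=J+\sum_{j=1}^{2k-1}\theta_i^jE_j$. Any $2k$ of these matrices are independent, by the Vandermonde determinant. Taking the $\theta_i$ small makes $\eta=\max_i\|B_i-J\|_F$ as small as we wish.

Suppose $RB(c)=R'B(c')$. We may assume $\|c\|_1=1\ge\rho:=\|c'\|_1$. Then $\|R-\rho R'\|_F\le2\eta$. Hence $\rho=1-O(\eta)$, $B(c')=J+O(\eta)$, and $R'=Re^\Omega$ for a skew matrix $\Omega=O(\eta)$. It follows that

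$$
0=R\big(e^\Omega B(c')-B(c)\big)=R\big(B(c'-c)+\Omega J\big)+O(\eta\|\Omega\|_F),
$$

with absolute implied constants. For small $\eta$, (3) forces $\Omega=0$ and $B(c'-c)=0$. Thus $R=R'$ and $c=c'$.

*Step 3: for $k\ge3$, the value $q=k+1$ is impossible, and so is $q=k+2$ if $k\equiv0,3\pmod 4$.*

We use only $2k+1$ basis poses. Let $S^{2k-1}$ be the unit sphere of $\{u\in\mathbb R^{2k+1}:\sum u_i=0\}$, and put $x(u)=u-\operatorname{median}(u)\mathbf 1$. This map is continuous, odd and nowhere zero. Its positive and negative parts $x_+,x_-\ge0$ each have at most $k$ nonzero entries. For an identifying dictionary, the map

$$
F(u,R,R')=RB(x_+)-R'B(x_-)
$$

therefore has no zero on $S^{2k-1}\times\mathcal V\times\mathcal V$.

The group $G=O(2)\times\mathbb Z_2$ acts freely on this space. An element $Q\in O(2)$ sends $(u,R,R')$ to $(u,QR,QR')$, and the generator of $\mathbb Z_2$ sends it to $(-u,R',R)$. These operations multiply $F$ by $Q$ and by $-1$, respectively. The quotient $N$ is a closed manifold of dimension $2k+4$.

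Let $E\to N$ be the plane bundle associated with this action of $G$ on $\mathbb R^2$, and let $W=E^{\oplus q}$. Then $F$ is a nowhere-zero section of $W$, so the top Stiefel–Whitney class $w_{2q}(W)$ vanishes [19]. We will compute this class from another section and reach a contradiction. All cohomology has coefficients in $\mathbb F_2$.

Take $s(u,R,R')=(R-R')J$. Its zero set is

$$Z=\{R=R'\}/G=\mathbb{RP}^{2k-1}\times\mathbb{RP}^2,$$

where the second factor records the viewing direction. We have $H^*(Z)=\mathbb F_2[t,a]/(t^{2k},a^3)$. Let $\ell$ be the tautological line bundle of the first factor, and let $P$ be the bundle of image planes $(\ker R)^\perp$ on the second. Then

$$E|_Z=\ell\otimes P,\qquad w(\ell)=1+t,\qquad w(P)=(1+a)^{-1}.$$

The coordinates $(u,Re^\Omega,Re^{-\Omega})$ identify the normal bundle of $Z$ with $\nu=\ell\otimes\mathfrak{so}(3)$. The normal derivative of $s$ is $\Omega\mapsto2R\Omega J$. It is injective because a nonzero skew matrix has rank two. Consequently $W|_Z\cong\nu\oplus(\ell\otimes C)$, where $C$ is the quotient of $P^{\oplus q}$ by a trivial bundle of rank three. Since $w(C)=(1+a)^{-q}$,

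$$
w_{2q-3}(\ell\otimes C)=t^{2q-3}+q\,a\,t^{2q-4}+\binom{q+1}2a^2t^{2q-5}. \tag{4}
$$

For every class $\xi$ on $N$ of complementary degree, the excess intersection formula states that

$$
\langle\xi\, w_{2q}(W),[N]\rangle=\langle\xi|_Z\, w_{2q-3}(\ell\otimes C),[Z]\rangle. \tag{5}
$$

To verify it, deform $s$ near $Z$ to its linear part $v\mapsto(v,0)$, without creating zeros. Then add a transverse section $\sigma$ of $\ell\otimes C$, cut off away from $Z$. The resulting section of $W$ is transverse and has zero set $\sigma^{-1}(0)$. This set is Poincaré dual to $w_{2q}(W)$ in $N$ and to $w_{2q-3}(\ell\otimes C)$ in $Z$, which gives (5).

If $q=k+1$, take $\xi=w_1(E)^2$, which restricts to $a^2$. By (4), the right side of (5) is $\langle a^2t^{2k-1},[Z]\rangle=1$. If $q=k+2$, take $\xi=1$. The right side is then $\binom{k+3}2$, which is odd when $k\equiv0,3\pmod4$. In both cases $w_{2q}(W)\ne0$, a contradiction.

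*Step 4: for $k=1$, the value $q=3$ is impossible.*

Let $X,X'$ be poses whose rows lie in a common three-dimensional space. The system

$$z^\top X=z'^\top X',\qquad z^\top z=z'^\top z'=0$$

consists of five homogeneous equations in $(z,z')\in\mathbb C^6$, so it has a nonzero solution. The equation $z^\top z=0$ says that the real and imaginary parts of $z$ are orthogonal and of equal length. Therefore

$$
\rho RX=\rho'R'X'\quad\text{for some }R,R'\in\mathcal V\text{ and }\rho,\rho'\ge0\text{ not both zero}. \tag{6}
$$

Taking $X=B_1$ and $X'=B_2$ proves the claim.

*Step 5: for $k=2$, the value $q=4$ is impossible.*

Suppose a 2-identifying dictionary exists. The vectors $c\in\Sigma_2$ with sum one and support in $\{1,\dots,6\}$ form a copy $\Gamma$ of the complete graph $K_6$. For $c\in\Gamma$, the pose $B(c)$ has rank three. Otherwise $v^\top B(c)=0$ for a unit vector $v$, and the cameras $R$ and $R(I-2vv^\top)$ give the same image, although they differ when $Rv\neq0$.

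Let $U(c)\subset\mathbb R^4$ be the row space of $B(c)$, with the inner product $g_c$ that makes the rows orthonormal. Let $\kappa(c)$ be the Euclidean unit normal to $U(c)$ that completes the rows to a positively oriented basis. These objects vary continuously with $c$.

If $c\ne c'$, then (6) shows that $U(c)\ne U(c')$. So $\Pi(c,c')=U(c)\cap U(c')$ is a plane. On this plane $g_c$ and $g_{c'}$ are not proportional. If they were, a $g_c$-orthonormal basis of the plane would form the rows of a matrix $RB(c)=\rho R'B(c')$ with $\rho>0$, forcing $c=c'$. The larger eigenvalue of $g_{c'}$ relative to $g_c$ thus selects a line in $\Pi(c,c')$, continuously in $(c,c')$.

Identify $\mathbb R^4$ with the quaternions and define

$$
\phi(c,c')=\frac{\operatorname{Im}\big(\overline{\kappa(c)}\,\kappa(c')\big)}{\big|\operatorname{Im}\big(\overline{\kappa(c)}\,\kappa(c')\big)\big|}\in S^2 .
$$

Then $\phi(c',c)=-\phi(c,c')$. Left multiplication by $\overline{\kappa(c)}$ maps $\Pi(c,c')$ onto $\{1,\phi(c,c')\}^\perp$, so $\Pi\cong\phi^*TS^2$.

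Let $\Delta,\Delta'$ be disjoint triangles of $\Gamma$. On the torus $\Delta\times\Delta'$, the bundle $\Pi$ has Euler number $2\deg\phi$. It also has a line subbundle, hence a nowhere-zero section on a double cover, so its Euler number is zero. Thus $\phi$ has degree zero for each of the ten unordered pairs of disjoint triangles.

We show that the sum of these ten degrees is odd. Let $\phi_0$ be the Gauss map (the normalized difference of two points) of a piecewise linear embedding of $K_6$ in $\mathbb R^3$. Its ten degrees are linking numbers, and their sum is odd by the Conway–Gordon–Sachs theorem [20].

Both $\phi$ and $\phi_0$ are antisymmetric maps on the union of the squares $e\times e'$, where $e,e'$ are disjoint edges. Since $S^2$ is simply connected, an antisymmetric homotopy makes them agree on the boundaries of all squares. On each square they then glue to a map $S^2\to S^2$, whose degree modulo two depends only on $\{e,e'\}$. Each such pair occurs in exactly two of the ten pairs of triangles. The two sums of degrees therefore have the same parity, which is the desired contradiction. ∎

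### 4.2 The convex relaxation is nearly optimal

Nothing in (1) asks the blocks $M_i$ to share a camera. A linear condition on the dictionary forces them to do so. It holds, for example, if four non-coplanar landmarks have the same relative positions in all basis poses.

**Lemma 3.** *Suppose some $T\in\mathbb R^{q\times3}$ satisfies $B_iT=I_3$ for all $i$. If $Y=RB(c)$ with $c\ge0$, then the solutions of the convex relaxation are exactly the tuples $(c_i'R)_i$ with $c'\ge0$ and $RB(c')=Y$.*

**Proof.** For $X\in\mathbb R^{2\times3}$ with $m=\|X\|_2$, the bound $\|X\|_F^2\le2m^2$ gives

$$
\|X-mR\|_F^2\le2m\big(2m-\langle X,R\rangle\big). \tag{7}
$$

So $\langle X,R\rangle\le2m$, with equality only if $X=mR$.

Every feasible $M$ has $\sum_iM_i=YT=\|c\|_1R$. Pairing with $R$ gives $\sum_i\|M_i\|_2\ge\|c\|_1$. Equality holds exactly when every block is a nonnegative multiple of $R$, and $\bar M$ attains it. ∎

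**Theorem 4.** *For all $k$ and $D$, we have $p_{\rm cvx}(k,D)\le k+5$. If $4\mid k$ and $D\ge2k+2$, then $p_{\rm cvx}(k,D)=p_{\rm id}(k,D)=k+4$.*

**Proof.** Put $r=k$ if $4\mid k$, and $r=k+1$ otherwise. Let $E_1,\dots,E_{2k}$ be a basis of the visible subspace of $\mathbb R^{3\times r}$ from Lemma 1(b) or (a), respectively. For distinct real $\theta_i$, define

$$
B_i=\Big[\,I_3\ \Big|\ \sum_{j=1}^{2k}\theta_i^jE_j\Big]. \tag{8}
$$

This dictionary has $p=r+4$ landmarks. By Lemma 3, every solution is $(c_i'R)_i$ with $c'\ge0$ and $RB(c'-c)=0$. The first three columns and visibility give

$$\sum_i(c_i'-c_i)\theta_i^j=0\qquad(0\le j\le2k).$$

Let $\mathcal S$ be the support of $c$. Testing against the polynomial $\prod_{i\in\mathcal S}(\theta-\theta_i)^2$ shows that $c'$ vanishes outside $\mathcal S$. The Vandermonde determinant then gives $c'=c$. The matching lower bound for $4\mid k$ is Theorem 2. ∎

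The coefficients in (8) are sensitive to noise when $D$ is large. The camera and the 3D pose nevertheless obey error bounds that depend on neither $D$ nor $k$.

**Proposition 5.** *Let $4\mid k$, and scale the $E_j$ in (8) so that $\|B_i\|_2\le\sqrt2$ for all $i$. Suppose $c\ge0$, $\|c\|_1=1$ and $\|Y-RB(c)\|_F\le\delta\le1$. Let $\hat M$ minimize $\sum_i\|M_i\|_2$ subject to $\|Y-\sum_iM_iB_i\|_F\le\delta$, and put $\hat c_i=\|\hat M_i\|_2$. Then*

$$
\Big\|\sum_i\hat M_i-R\Big\|_F\le2\delta,\qquad\|B(\hat c)-B(c)\|_F\le10\sqrt\delta .
$$

**Proof.** We have $\|\sum_i\hat M_iB_i-RB(c)\|_F\le2\delta$, and the first three columns give the first bound. Since $\bar M$ is feasible, $\sum_i\hat c_i\le1$. Hence $\sum_i(2\hat c_i-\langle\hat M_i,R\rangle)\le2\sqrt2\,\delta$. By (7) and Cauchy–Schwarz, $\sum_i\|\hat M_i-\hat c_iR\|_F\le(4\sqrt2\,\delta)^{1/2}$. Therefore

$$\|RB(\hat c-c)\|_F\le2\delta+3.4\sqrt\delta .$$

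Let $r_1,r_2$ be the rows of $R$ and let $n$ be its unit viewing direction, all regarded as imaginary quaternions. A matrix $X$ in the kernel of Lemma 1(b) satisfies $r_1(r_1^\top X)+r_2(r_2^\top X)+n(n^\top X)=0$. So $|n^\top X|\le\sqrt2\|RX\|_F$, and $\|X\|_F\le\sqrt3\|RX\|_F$. The last inequality also holds for multiples of $I_3$, and hence for $B(\hat c-c)$. Finally, $5.4\sqrt3<10$. ∎

### 4.3 The price of nonconvexity

A nonconvex penalty gives different weights to different active blocks. A dictionary must then certify every pattern of weights, and this requires many landmarks.

**Lemma 6.** *Let $k\ge2$, $D\ge2k+2$ and $0\le w_-<w_+\le\alpha$, and put $\epsilon=(w_+-w_-)/\alpha$. Suppose that for every camera $R$, every $k$-element set $\mathcal S$, and every choice of weights*

$$\lambda_i\in\{w_-,w_+\}\ \ (i\in\mathcal S),\qquad\lambda_i=\alpha\ \ (i\notin\mathcal S),$$

*there is $c\ge0$ with support $\mathcal S$ such that $(c_iR)_i$ solves (1) for $Y=RB(c)$. Then*

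$$
q\ \ge\ \max\Big\{2k,\ \frac{k\ln(D/2k)}{12\ln(1+4/\epsilon)}\Big\}. \tag{9}
$$

**Proof.** At a positive multiple of $R$, the subdifferential of the spectral norm is $\{QR:Q\succeq0,\ \operatorname{tr}Q=1\}$ [21]. For each choice of weights, optimality in (1) therefore gives a multiplier $\Lambda\in\mathbb R^{2\times q}$ with

$$
\Lambda B_i^\top=\lambda_iQ_iR\quad(i\in\mathcal S),\qquad\|\Lambda B_i^\top\|_*\le\alpha\quad(\text{all }i), \tag{10}
$$

where each $Q_i$ is symmetric with trace one.

*The first bound.* Fix $\mathcal S$. Let $n$ span $\ker R$, and put $z=R^\top(1,\mathrm i)^\top$ and $\mu=\Lambda^\top(1,-\mathrm i)^\top$. Then (10) gives

$$
\mu^\top B_i^\top z=\lambda_i,\qquad\mu^\top B_i^\top n=0\qquad(i\in\mathcal S).
$$

Subtract the multipliers of two patterns that differ at a single index. The resulting functional vanishes on all these vectors except the one $B_i^\top z$ with that index. So the $k$ vectors $B_i^\top z$ are independent over $\mathbb C$ modulo the span of the vectors $B_i^\top n$, for every camera.

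In particular, some $k\times k$ minor of $(B_i^\top v)_{i\in\mathcal S}$ is a nonzero polynomial in $v$. Choose a real viewing direction $n$ at which it does not vanish. For such a camera, all $2k$ vectors $B_i^\top z,\ B_i^\top n$ are independent in $\mathbb C^q$. Thus $q\ge2k$.

*The second bound.* The formula $\|Y\|_{\mathcal B}=\min\{\sum_i\|M_i\|_2:\sum_iM_iB_i=Y\}$ defines a norm on a space of dimension at most $2q$. By (10), $|\langle\Lambda,Y\rangle|\le\alpha\|Y\|_{\mathcal B}$, and $\langle\Lambda,RB_i\rangle=\lambda_i$ for $i\in\mathcal S$.

Fix $R$, and let $x\in\mathbb R^D$ be supported in a $k$-element set $\mathcal S$, with arbitrary signs. Let $\Lambda$ correspond to the pattern with $w_+$ where $x_i\ge0$ and $w_-$ elsewhere on $\mathcal S$. Let $\Lambda'$ correspond to the opposite pattern. Then $\langle\Lambda-\Lambda',RB(x)\rangle=(w_+-w_-)\|x\|_1$, so

$$
\frac\epsilon2\|x\|_1\le\|RB(x)\|_{\mathcal B}\le\|x\|_1 . \tag{11}
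$$

Put $s=\lfloor k/2\rfloor$. There are at least $(D/4s)^{s/2}$ subsets of $\{1,\dots,D\}$ of size $s$ whose pairwise intersections have size less than $s/2$ [17, Lemma 10.12]. Apply $x\mapsto RB(x)$ to their indicator vectors divided by $s$. By (11), the images lie in the unit ball of $\|\cdot\|_{\mathcal B}$ and are more than $\epsilon/2$ apart. Comparing volumes gives

$$(D/4s)^{s/2}\le(1+4/\epsilon)^{2q}.$$

Since $k/3\le s\le k/2$, this proves (9). ∎

**Theorem 7.** *Let $k\ge2$, $D\ge2k+2$, $0\le\beta<\alpha$ and $\tau>0$, and put $\epsilon=1-\beta/\alpha$. For an absolute constant $C_0$,*

$$
1+\max\Big\{2k,\ \frac{k\ln(D/2k)}{12\ln(1+4/\epsilon)}\Big\}\ \le\ p_{\rm lcnr}(k,D)\ \le\ C_0\,k\ln(D/k).
$$

*In particular, $p_{\rm lcnr}=\Theta(k\log(D/k))$ for each fixed ratio $\beta/\alpha$. The lower bound holds for every initialization, including the ground truth.*

**Proof.** Given a pattern in $\{\alpha,\beta\}^{\mathcal S}$, take $c_i=\tau/2$ where the weight is $\alpha$ and $c_i=2\tau$ where it is $\beta$. Along a run converging to $\bar M$, rule (2) eventually produces this pattern, with weight $\alpha$ outside $\mathcal S$. The solution set of (1) is closed, so it contains $\bar M$. Lemma 6 gives the lower bound.

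For the upper bound, we use the standard fact [17] that there is an $m\times D$ matrix $A$, with $m=O(k\ln(D/k))$, such that

$$\|x_{\mathcal S}\|_1<\|x_{\mathcal S^c}\|_1\qquad\text{for all }0\ne x\in\ker A\text{ and }|\mathcal S|\le k.$$

Put $B_i=[A_{1i}I_3\mid\dots\mid A_{mi}I_3]$. Let $\mathcal S$ be the support of $c$, and take weights in $[0,\alpha]$ that equal $\alpha$ outside $\mathcal S$. For feasible $M$, the vector with entries $x_i=\frac12\langle M_i,R\rangle-c_i$ lies in $\ker A$, and $\|M_i\|_2\ge|c_i+x_i|$. Therefore

$$
\sum_i\lambda_i\big(\|M_i\|_2-c_i\big)\ge\alpha\Big(\sum_{i\notin\mathcal S}\|M_i\|_2-\|x_{\mathcal S}\|_1\Big).
$$

The right side is positive if $x\ne0$. If $x=0$, it is positive unless $M$ is supported on $\mathcal S$. In that case $M=\bar M$, because the columns of $A$ indexed by $\mathcal S$ are independent. So the first stage returns $\bar M$, and so does every later stage. ∎

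### 4.4 Discussion

**A correct first stage can be undone.** For $k\ge4$, the dictionary (8) has fewer than $2k+1$ landmarks. Its first stage is always exact, yet for some pose and viewpoint the second stage must leave the correct answer. In ordinary sparse recovery one could add the constraint $c\ge0$. The relaxation cannot express this constraint, since $-R$ is also a camera. Equal weights exploit nonnegativity through Lemma 3, while unequal weights force the signed estimate (11).

**Other penalties.** Let $h$ be nondecreasing, concave and not affine, with finite slope $\alpha$ at zero. Choose two positive points at which it has different derivatives $w_-<w_+$, and draw the nonzero $c_i$ from these points. At $\bar M$, the function $\sum_ih(\|M_i\|_2)$ has the same directional derivatives as the corresponding weighted objective in (1). So (9) is necessary even for every $\bar M$ to be a local minimizer on its feasible set. This covers the logarithmic and Laplace penalties tested in [1].

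**The least-squares form.** The stages in [1] minimize $\frac12\|Y-\sum_iM_iB_i\|_F^2+\zeta\sum_i\lambda_i\|M_i\|_2$, where we have made the overall penalty scale $\zeta$ explicit. A minimizer has weighted norm no larger than that of any exact fit. If fixed points tend to $\bar M$ as $\zeta\to0$ and no $c_i$ equals $\tau$, then $\bar M$ solves (1) with its own weights. The same lower bound follows.

**The adaptive threshold.** The lower bound uses coefficients on both sides of a fixed $\tau$, the setting analyzed in [1]. One experiment there instead sets $\tau$ to an order statistic of the current block norms. Suppose $\beta>0$ and $\tau$ is reset to the $(k+1)$-st largest norm. After an exact first stage, the weights are $\beta$ on the support and $\alpha$ elsewhere. On the dictionary (8), every feasible $M\neq\bar M$ then has

$$\sum_i\lambda_i\|M_i\|_2\ge\beta\sum_i\|M_i\|_2>\beta\|c\|_1 .$$

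This version therefore retains the guarantee of Theorem 4.

**A 15-joint skeleton.** The first experiment in [1] has $p=15$ and $D=128$. At these dimensions, the largest sparsity that can be recovered uniformly is as follows.

| Method | Largest $k$ over all dictionaries |
|---|---|
| Any algorithm | exactly 11 |
| Convex relaxation | 10 or 11 |
| LCNR with fixed $\tau$ and any $\beta<\alpha$ | at most 7 |

These guarantees are uniform over poses, and the dictionary (8) is designed rather than learned. They do not contradict the average gains reported in [1]. When $4\nmid k$, we have determined $p_{\rm cvx}$ only to within two landmarks.

## 5. Conclusion

The minimum number of landmarks that determines every $k$-sparse pose from every viewpoint is $k+3$ or $k+4$, however large the dictionary. Which value occurs depends on $k$ modulo four, with exceptions at $k=1$ and $k=2$. The spectral-norm relaxation attains the minimum when $4\mid k$ and is always within two of it. A fixed nonconvex penalty such as LCNR raises the requirement to order $k\log(D/k)$.

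## References

[1] J. Wangni, D. Lin, J. Liu, K. Daniilidis, J. Shi. Monocular 3D pose recovery via nonconvex sparsity with theoretical analysis. arXiv:1812.11295, 2018. See also J. Wangni, D. Lin, arXiv:1711.02857.

[2] X. Zhou, M. Zhu, S. Leonardos, K. Daniilidis. Sparse representation for 3D shape estimation: a convex relaxation approach. *IEEE TPAMI*, 2017.

[3] T. Cootes, C. Taylor, D. Cooper, J. Graham. Active shape models: their training and application. *CVIU*, 1995.

[4] V. Ramakrishna, T. Kanade, Y. Sheikh. Reconstructing 3D human pose from 2D image landmarks. *ECCV*, 2012.

[5] T. Zhang. Analysis of multi-stage convex relaxation for sparse regularization. *JMLR*, 2010.

[6] H. Yang, L. Carlone. In perfect shape: certifiably optimal 3D shape reconstruction from 2D landmarks. *CVPR*, 2020.

[7] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

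[8] R. Basri, Y. Moses. When is it possible to identify 3D objects from single images using class constraints? *IJCV*, 1999.

[9] D. Novotny, N. Ravi, B. Graham, N. Neverova, A. Vedaldi. C3DPO: canonical 3D pose networks for non-rigid structure from motion. *ICCV*, 2019.

[10] T. Heinosaari, L. Mazzarella, M. Wolf. Quantum tomography under prior information. *Comm. Math. Phys.*, 2013.

[11] Y. Wang, Z. Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. arXiv:1605.08034.

[12] D. Donoho, J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 2005.

[13] A. Bruckstein, M. Elad, M. Zibulevsky. On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations. *IEEE Trans. Inf. Theory*, 2008.

[14] H. Tran, C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. arXiv:1710.07348.

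[15] M. Wang, W. Xu, A. Tang. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. arXiv:1011.5936.

[16] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 2010.

[17] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[18] J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[19] J. Milnor, J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

[20] J. H. Conway, C. McA. Gordon. Knots and links in spatial graphs. *J. Graph Theory*, 1983. H. Sachs. On a spatial analogue of Kuratowski's theorem on planar graphs: an open problem. *Lecture Notes in Math.* 1018, 1983.

[21] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.*, 1992.
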